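# Every Distribution Has Expanding Classes: Tight Bounds on the Gap Between Separation and Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of self-training by Wei, Shen, Chen and Ma rests on two assumptions: different classes are separated, and each class expands. We ask how close an *arbitrary* distribution comes to satisfying both, when we may choose the classes and measure the two properties at different radii. We prove that every distribution on $\mathbb R^d$ has a labeling that is separated at radius $r$ with probability $1-\mu$ and whose classes all expand at radius $O(r\sqrt{d\log d}/\mu)$. For a distribution on $n$ points, radius $O(r\sqrt{\log n}/\mu)$ suffices. Padded and expander decompositions give $d$ and $\log n$ in place of these square roots. Both of our bounds are tight up to constants, including the factor $\sqrt{\log d}$. As a consequence, every distribution has a single robust labeling that approximately determines all classifiers that are robust at the larger radius.

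## 1 Introduction

Many algorithms for learning from unlabeled data penalize a classifier for changing its prediction under small perturbations of the input. Wei et al. (2020) explain their success through two properties of the data. *Separation* says that few examples lie within distance $r$ of another class. *Expansion* says that, within a class, every small set has a substantially larger neighborhood. When both hold at the same radius, a consistent classifier that uses every label must nearly recover the classes.

Each property is trivial to arrange on its own. A single class is perfectly separated, and classes of tiny diameter always expand. The content of the assumptions therefore lies in the relation between the two radii. This suggests a question.

> How large must $s/r$ be before *every* distribution has a labeling that is separated at radius $r$ and whose classes expand at radius $s$?

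Classical tools give a partial answer. Suppose that a fraction $\mu$ of the data may violate separation. Padded decompositions divide any distribution on $\mathbb R^d$ into separated classes of *diameter* $O(rd/\mu)$, and this diameter is optimal. For $n$ points they give diameter $O(r\log n/\mu)$. Repeatedly cutting off sets that fail to expand, as in expander decomposition, loses the same $\log n$. However, expansion can be much weaker than small diameter: Wei et al. point out that a Gaussian expands at a radius $\sqrt d$ times smaller than the typical distance between its samples.

This paper shows that almost all of this advantage is available for every distribution. The answer to the question is

$$
\frac sr=\Theta\left(\frac{\sqrt{d\log d}}{\mu}\right). \tag{1.1}
$$

Above this ratio, the existence of separated and expanding classes says nothing about the data (Theorem 3.1). Below it, there are distributions that have no such classes (Theorem 4.1).

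The ratio (1.1) also measures the cost of building a robust discrete representation before the task is known. From the unlabeled distribution alone, one can define a labeling that is robust at radius $r$ such that every classifier robust at radius $s$ is approximately a function of it (Corollary 3.3). No smaller ratio suffices for this purpose either.

The intuition for the upper bound is as follows. A set that fails to expand can be cut in two. This reveals one bit about an example and destroys separation for a fraction $r/s$ of the mass, so $T$ such cuts cost $Tr/s$. We replace each cut by a noisy observation of a smooth function. The gradients of the resulting log-likelihoods form a martingale, so $T$ observations cost only $\sqrt T\,r/s$. The main difficulty is that noisy observations produce overlapping posteriors, whereas classes must be disjoint sets. We connect the two with only a constant loss.

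In summary, our contributions are: 1) a decomposition of any Euclidean distribution into separated, expanding classes, which improves the classical bounds almost quadratically; 2) a matching lower bound; and 3) tight bounds for task-independent robust labelings. We also show that no such improvement is possible for $\ell_\infty$ perturbations.

### 1.1 Additional related work

Expansion-type assumptions have been used to analyze subpopulation shift (Cai et al., 2021), contrastive learning (HaoChen et al., 2021) and weak-to-strong generalization (Lang et al., 2024). These works assume that the data is well connected in some sense. We study how much connectivity comes for free.

Padded decompositions lose $O(\log n)$ on $n$ points (Bartal, 1996) and $O(d)$ in $\mathbb R^d$ (Gupta et al., 2003). The latter is optimal by the Brunn–Minkowski inequality; see Naor (2021). The bound $O(\sqrt d)$ of Charikar et al. (1998) concerns a weaker guarantee, which keeps a fixed pair of points together rather than a whole ball. Closest to Corollary 3.3, Głuch and Urbanke (2019) use random partitions into small-diameter cells to make classifiers robust.

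Expander decompositions of graphs lose a factor $\log n$ (Kannan et al., 2004), which is essentially unavoidable (Moshkovitz and Shapira, 2018); see Bansal et al. (2026) for recent algorithms. We are not aware of an earlier bound for our question that improves on linear dependence on $\log n$ or $d$.

Our proof borrows several ideas. Decomposing a measure by noisy observations, with entropy as the budget, comes from stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). Austin (2018) decomposes measures on product spaces into concentrated components, without a separation guarantee. Adding boundary costs in quadrature underlies the "spherical cubes" of Raz (2008), Kindler et al. (2008) and Alon and Klartag (2009). These concern a fixed torus, and our squared-cosine noise is taken from the last of them. We also use the smoothing of Lasry and Lions (1986), and trimming arguments similar to those of Saranurak and Wang (2019).

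## 2 Preliminaries and notations

Let $P$ be a Borel probability measure on $\mathbb R^d$, with $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_r(x)$ for the closed ball of radius $r$ around $x$, and $V^t\triangleq\bigcup_{x\in V}\mathcal B_t(x)$. Logarithms are natural. The symbols $C,C_1,C_2,c_0$ denote positive universal constants. All measures are completed.

A *classifier*, or *labeling*, is a Borel map $G:\mathbb R^d\to\mathbb N$. For a labeling $G^\star$, let $P_i$ be $P$ conditioned on $G^\star(x)=i$. Classes of probability zero are ignored. The next two definitions are those of Wei et al. (2020), without data augmentation and with the radius made explicit.

**Definition 2.1 (Separation).** The consistency loss of $G$ at radius $r$ is
$$
R_r(G)\triangleq P(\{x: G\text{ is not constant on }\mathcal B_r(x)\}).
$$
The labeling $G^\star$ is separated at radius $r$ with probability $1-\mu$ if $R_r(G^\star)\le\mu$.

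**Definition 2.2 (Expansion).** For $1<c\le2$, the class $P_i$ satisfies $(1/2,c)$-expansion at radius $s$ if $P_i(V^{2s})\ge cP_i(V)$ for every Borel set $V$ with $P_i(V)\le1/2$.

The factor $2$ appears because two examples are neighbors when their balls of radius $s$ meet. Finally, we measure how well $G^\star$ determines $G$ by
$$
\mathrm{Err}(G\mid G^\star)\triangleq\min_{\pi:\mathbb N\to\mathbb N}P(\{x:\pi(G^\star(x))\ne G(x)\}).
$$

## 3 Expanding classes for arbitrary distributions

In this section we state the decomposition theorem, derive its consequence for robust classification, and sketch its proof.

### 3.1 The decomposition theorem

**Theorem 3.1.** *Let $P$ be any distribution on $\mathbb R^d$ whose support has at most $n$ points, where $2\le n\le\infty$. For all $r>0$ and $\mu\in(0,1)$, there is a labeling $G^\star$ with $R_r(G^\star)\le\mu$ such that every class satisfies $(1/2,3/2)$-expansion at radius*
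$$
s=\frac{Cr}{\mu}\sqrt{\min\{d\log d,\ \log n\}}.
$$

The parameters $(1/2,3/2)$ are the ones that Wei et al. obtain for Gaussian mixtures. Here $P$ need not have a density, moments or connected support. The number of classes is unrestricted, as it must be for a distribution with many distant atoms.

### 3.2 One robust labeling for all robust tasks

A consistent classifier is nearly constant on an expanding class. The following form of this fact is a minor variant of the argument of Wei et al., and is proved in Section A.4.

**Lemma 3.2.** *If every class of $G^\star$ satisfies $(1/2,c)$-expansion at radius $s$, then every classifier $G$ satisfies $\mathrm{Err}(G\mid G^\star)\le\frac4{c-1}R_s(G)$.*

Merging classes cannot increase the consistency loss, so we obtain the following.

**Corollary 3.3.** *Let $G^\star$ and $s$ be as in Theorem 3.1. For every classifier $G$ there is a map $\pi$ such that*
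$$
P(\{x:\pi(G^\star(x))\ne G(x)\})\le8R_s(G)\qquad\text{and}\qquad R_r(\pi\circ G^\star)\le\mu .
$$

The labeling $G^\star$ depends only on $P$, $r$ and $\mu$. The task $G$ may be chosen afterwards by an adversary who knows $G^\star$.

### 3.3 Proof sketch for Theorem 3.1

After discretization we may assume that $P$ has finite support $\Omega$. Classes can be removed one at a time, so the essential step is to find one set of the following kind.

**Definition 3.4 (Core).** A nonempty set $D\subseteq\Omega$ is *$s$-split* if it has subsets $A,B$ with $P(A),P(B)\ge P(D)/20$ and $\operatorname{dist}(A,B)>s$. It is a *$(\rho,s)$-core* if it is not $s$-split and $P(D^\rho)\le1.03\,P(D)$.

**Lemma 3.5.** *Let $T\ge1$ and $\rho>0$. If $\Omega$ can be partitioned into at most $e^T$ sets of diameter at most $\rho$, then it contains a $(\rho,C\rho\sqrt T)$-core.*

We take $\rho$ of order $r/\mu$. A randomly shifted grid reduces the theorem to cubes of side $O(d\rho)$, for which $T=O(d\log d)$.

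To prove the lemma, suppose that $|\Omega|\le e^T$ and that there is no core. We show how to learn more than $T$ nats about $X\sim P$ from $O(T)$ noisy observations, which is impossible. The observations are grouped into about $\sqrt T$ rounds of length $k$, and each round has three steps.

1. By the martingale bound, the posterior density is nearly constant at scale $\rho$ around $X$. Its logarithm at $X$ is also known up to $O(\sqrt T)$.
2. We trim a superlevel set of this density to a set $S$ that still contains $X$ with constant probability. After trimming, a subset of $S$ with a small neighborhood *inside $S$* has a small neighborhood in all of $\Omega$.
3. As there is no core, each subset of $S$ either has a heavy boundary layer inside $S$ or is split. In both cases, one observation shrinks a neighborhood of the remaining candidates for $X$ by a constant factor.

A round therefore gains $\Omega(k)-O(\sqrt T)$ nats. Taking $k$ to be a large multiple of $\sqrt T$ gives the contradiction. The complete proof is in Appendix A.

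## 4 Matching lower bounds

Lebesgue measure suggests that the right ratio might be $\sqrt d/\mu$. A ball of radius $rd/\mu$ has about a $\mu$ fraction of its volume within distance $r$ of its boundary, and it concentrates at scale $r\sqrt d/\mu$. The next theorem shows that other distributions are worse.

**Theorem 4.1.** *For all sufficiently large $d$, all $r>0$ and all $\mu\in(0,1/8]$, there is a finitely supported distribution $P$ on $\mathbb R^d$ with the following property. Let $G^\star$ be any labeling with $R_r(G^\star)\le\mu$, let $\epsilon\in(0,1]$, and let*
$$
s=c_0\,\epsilon\,r\sqrt{d\log d}/\mu .
$$

*(a) There is a binary classifier $G$ with $R_s(G)\le\epsilon$ and $\mathrm{Err}(G\mid G^\star)\ge1/60$.*

*(b) Some class of $G^\star$ fails $(1/2,1+\epsilon)$-expansion at radius $s$.*

*If $\mu\ge\exp(-d^{1/4})$, then the support size $n$ of $P$ satisfies $\log n=O(d\log d)$.*

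Thus the radius in Theorem 3.1 and Corollary 3.3 is optimal as a function of $d$ and $\mu$. It is also optimal as a function of $n$ and $\mu$ in the stated range of $\mu$.

The hard distribution lives near the grid $\{0,\dots,Q\}^M$, where $Q$ is a constant and $M$ has order $d\log d$. At most $\lceil M^{3/4}\rceil$ coordinates of a point are non-integers. This is enough movement to force separated classes to spread out in all $M$ directions. Yet the support is so thin that a random projection to $O(M/\log M)$ dimensions preserves its local geometry. The proof is in Appendix B, where we also show that the gain over padded decompositions depends on the norm.

**Proposition 4.2.** *Suppose that $\ell_\infty$ balls replace Euclidean balls in Definitions 2.1 and 2.2, and let $\mu\le1/8$. Then the smallest radius $s$ for which the conclusion of Theorem 3.1 holds for all distributions on $\mathbb R^d$ is $\Theta(rd/\mu)$.*

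## 5 Conclusion

Separated, expanding classes exist for every distribution once the two radii differ by a factor of order $\sqrt{d\log d}/\mu$, and this order is optimal. The guarantees of Wei et al. use equal radii, so their assumptions remain a real restriction on the data. Our result is an existence statement about the population distribution, and we give no efficient way to learn or represent the labeling. It would be interesting to know when a neural network of moderate size can represent it, and how data augmentation changes the ratio.

## A Proofs for the decomposition theorem

Until the proof of Theorem 3.1, $P$ has finite support $\Omega\subset\mathbb R^d$.

### A.1 Noisy observations of smooth functions

An *$L$-probe* is a differentiable function $f:\mathbb R^d\to[0,1]$ such that, for all $x,x'$,
$$
\|\nabla f(x)\|\le \frac2L,\qquad |f(x')-f(x)-\langle\nabla f(x),x'-x\rangle|\le\frac{2\|x'-x\|^2}{L^2}. \tag{A.1}
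$$

**Claim A.1.** *If $A,B\subseteq\mathbb R^d$ are nonempty and $\operatorname{dist}(A,B)\ge L$, then some $L$-probe equals $0$ on $A$ and $1$ on $B$.*

*Proof.* Rescale so that $L=1$, and define
$$
u(y)=\max\{0,1-\operatorname{dist}(y,B)^2\},\qquad f(x)=\inf_y\{u(y)+2\|x-y\|^2\}.
$$
We have $0\le f\le u\le1$, so $f=0$ on $A$. For $x\in B$ we have $u(y)\ge1-\|x-y\|^2$, so $f(x)=1$.

The function $f(x)-2\|x\|^2$ is an infimum of affine functions, so it is concave. The function $u(y)+\|y\|^2$ is the supremum of $\|y\|^2$ and a family of affine functions, so it is convex. Hence
$$
f(x)+2\|x\|^2=\inf_y\{u(y)+\|y\|^2+\|y-2x\|^2\}
$$
is convex, as a partial infimum of a jointly convex function. At each $x$ there are therefore vectors $g_1,g_2$ with
$$
\langle g_1,v\rangle-2\|v\|^2\le f(x+v)-f(x)\le\langle g_2,v\rangle+2\|v\|^2\quad\text{for all }v.
$$
Letting $v\to0$ gives $g_1=g_2=\nabla f(x)$, which proves the second bound in (A.1). For any unit vector $e$, that bound gives $1\ge f(x+e/2)-f(x-e/2)\ge\langle\nabla f(x),e\rangle-1$. This proves the first. ∎

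Let $X\sim P$. Independently, let $Z_1,Z_2,\dots$ be i.i.d. with density $\varphi(z)=2\cos^2(\pi z)\,\mathbf 1(|z|<1/2)$. We observe
$$
Y_j=f_j(X)+Z_j,
$$
where the $L$-probe $f_j$ is chosen from a finite list as a measurable function of $Y_1,\dots,Y_{j-1}$. After $t$ observations, the posterior of $X$ has density
$$
w_t(x)=\frac1{m_t}\prod_{j\le t}\varphi(Y_j-f_j(x)) \tag{A.2}
$$
with respect to $P$. The normalizer $m_t$ is a function of $Y_{\le t}$, and (A.2) defines $w_t$ on all of $\mathbb R^d$. For any function $w$, write $\underline w(x)\triangleq\inf_{x'\in\mathcal B_\rho(x)}w(x')$. The next lemma is the source of the square root.

**Lemma A.2.** *For every such strategy, $\mathbb E\int(w_t-\underline w_t)\,dP\le C_1\rho\sqrt t/L$.*

*Proof.* Let $\eta=\rho/L$. The left side equals $\mathbb E[1-\underline w_t(X)/w_t(X)]\le1$, so we may assume that $t\ge1$ and $\eta\sqrt t\le1/2$.

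Fix $x'\in\mathcal B_\rho(X)$. Put $\Delta_j=f_j(x')-f_j(X)$ and $\tau_j=\tan(\pi Z_j)$. Then $|\Delta_j|\le2\eta\le1$, so $|Z_j-\Delta_j|<3/2$. The addition formula for the cosine gives
$$
\sqrt{\frac{w_t(x')}{w_t(X)}}=\prod_{j\le t}(1+b_j)_+,\qquad b_j\triangleq\cos(\pi\Delta_j)-1+\tau_j\sin(\pi\Delta_j).
$$
By (A.1) and the bounds $|\cos u-1|\le u^2/2$ and $|\sin u-u|\le u^2/2$,
$$
|b_j-\pi\tau_j\langle\nabla f_j(X),x'-X\rangle|\le27\eta^2(1+|\tau_j|).
$$
We also have $|b_j|\le2\pi\eta(1+|\tau_j|)$.

Any real numbers $b_j$ satisfy $\prod_j(1+b_j)_+\ge1-|\sum_jb_j|-4\sum_jb_j^2$. This is trivial if $\sum_jb_j^2\ge1/4$. Otherwise it follows from $\log(1+b)\ge b-b^2$ for $|b|\le1/2$. Using $1-u^2\le2(1-u)$ and taking the supremum over $x'$, we get
$$
1-\frac{\underline w_t(X)}{w_t(X)}\le2\pi\rho\,\Big\|\sum_{j\le t}\tau_j\nabla f_j(X)\Big\|+C\eta^2\sum_{j\le t}(1+|\tau_j|)^2.
$$
Now $\mathbb E\tau_j=0$ and $\mathbb E\tau_j^2=\int_{-1/2}^{1/2}2\sin^2(\pi z)\,dz=1$. Moreover, $\tau_j$ is independent of $(X,Z_{<j})$, which determines $\nabla f_j(X)$. The vectors $\tau_j\nabla f_j(X)$ are thus martingale differences, and their sum has second moment at most $4t/L^2$. So the expectation of the right side is at most $4\pi\eta\sqrt t+4C\eta^2t=O(\eta\sqrt t)$. ∎

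### A.2 Proof of Lemma 3.5

We first trim a superlevel set so that neighborhoods inside it control neighborhoods in $\Omega$.

**Lemma A.3.** *Let $w\ge0$ satisfy $\int w\,dP=1$, let $\beta=\int(w-\underline w)\,dP$, and let $v>0$. There is a set $S\subseteq\Omega$, depending on $w$ and $v$ only through $\Omega\cap\{w>v\}$, such that:*

*(i) $P(S)\le1/v$;*

*(ii) $P(D^\rho)\le1.01\,P(S\cap D^{2\rho})$ for every $D\subseteq S$;*

*(iii) $\int_{\{w\ge2v\}\setminus S}w\,dP\le202\beta$.*

*Proof.* Let $S$ minimize $P(S^\rho)-1.01P(S)$ over all subsets of $\Omega\cap\{w>v\}$, with ties broken by a fixed rule. Property (i) is Markov's inequality.

For (ii), compare $S$ with $S_0=S\setminus D^{2\rho}$. The sets $S_0^\rho$ and $D^\rho$ are disjoint subsets of $S^\rho$. By minimality,
$$
P(D^\rho)\le P(S^\rho)-P(S_0^\rho)\le1.01\,(P(S)-P(S_0)).
$$

For (iii), let $V\subseteq\Omega\cap\{w>v\}$ and compare $S$ with $S\cup V$:
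$$
1.01\,P(V\setminus S)\le P(V^\rho\setminus S^\rho)\le P(V^\rho\setminus V)+P(V\setminus S).
$$
Hence $P(V\setminus S)\le100P(V^\rho\setminus V)$. For $u\ge v$, take $V=\Omega\cap\{\underline w>u\}$. Since $V^\rho\subseteq\{w>u\}$, we get
$$
P(\{\underline w>u\}\setminus S)\le100\,P(\underline w\le u<w).
$$
Integrating over $u\ge v$ gives $\int_{\Omega\setminus S}(\underline w-v)_+\,dP\le100\beta$, and therefore $\int_{\Omega\setminus S}(w-v)_+\,dP\le101\beta$. Finally, $w\le2(w-v)$ wherever $w\ge2v$. ∎

Next we show that, in the absence of a core, a trimmed set can be searched efficiently.

**Lemma A.4.** *Let $k\ge1$ be an integer. Suppose that there is no $(\rho,L+4k\rho)$-core and that $S$ satisfies (ii). Then there is a strategy with $k$ observations of $L$-probes that outputs a set $U\subseteq S$ such that:*

- *$P(U)\le1.01^{-k}P(S)$ for every sequence of observed values;*
- *if $X\in S$, then $X\in U$.*

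*Proof.* We construct sets $S=U_0\supseteq U_1\supseteq\dots\supseteq U_k=U$ without ever discarding $X$. Let
$$
D_j=S\cap U_j^{\,2\rho(k-j)}.
$$
Since $D_0=S$ and $D_k=U$, it suffices to ensure that $P(D_{j+1})\le P(D_j)/1.01$.

Given $U_j$, let $D=S\cap U_j^{\,2\rho(k-j-1)}$. If $P(D)\le P(D_j)/1.01$, use the zero probe and set $U_{j+1}=U_j$, so that $D_{j+1}=D$.

Otherwise $D$ is nonempty. Since $S\cap D^{2\rho}\subseteq D_j$, property (ii) gives
$$
P(D^\rho)\le1.01\,P(D_j)\le1.01^2P(D)\le1.03\,P(D).
$$
As $D$ is not a core, it is $(L+4k\rho)$-split by some $A,B\subseteq D$. By Claim A.1, there is an $L$-probe equal to $0$ on $A^{2k\rho}$ and to $1$ on $B^{2k\rho}$. Observe it.

If the observed value is at least $1/2$, then $X\notin A^{2k\rho}$, and we set $U_{j+1}=U_j\setminus A^{2k\rho}$. This gives $D_{j+1}\subseteq D\setminus A$, so $P(D_{j+1})\le0.95P(D_j)$. If the value is less than $1/2$, then $X\notin B^{2k\rho}$, and we proceed in the same way with $B$. ∎

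We fix one probe for each pair of subsets $A,B\subseteq\Omega$, so that only finitely many probes are used.

*Proof of Lemma 3.5.* First suppose that $|\Omega|\le e^T$. Let $\kappa$ and $\sigma^2$ be the mean and variance of $\log\varphi(Z_1)$, which are finite universal constants. For a large universal integer $\Lambda$, set
$$
J=\lceil\sqrt T\rceil,\quad k=\Lambda J,\quad N=Jk,\quad W=2\sigma\sqrt N,\quad L=808\,C_1\rho\sqrt N .
$$
We choose $\Lambda$ large enough that
$$
\gamma\triangleq k\log1.01-2W-\log2=(\Lambda\log1.01-4\sigma\sqrt\Lambda)J-\log2\ \ge\ 4J .
$$
Note that $L+4k\rho=O(\rho\sqrt T)$. Suppose that there is no $(\rho,L+4k\rho)$-core.

We run $J$ rounds of $k$ observations. Consider a round that starts after $t\le N$ observations. Define
$$
v=\frac{e^{t\kappa-W}}{2m_t},\qquad\mathcal E=\{x\in\Omega:\ 2v\le w_t(x)\le2ve^{2W}\}.
$$
Apply Lemma A.3 to $w_t$ and $v$ to obtain $S$. Both $\mathcal E$ and $S$ are determined by $Y_{\le t}$. Then run the strategy of Lemma A.4 to obtain $U$.

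By (A.2), $X\in\mathcal E$ exactly when $|\sum_{j\le t}\log\varphi(Z_j)-t\kappa|\le W$. By Chebyshev's inequality, this has probability at least $3/4$. By Lemma A.3(iii) and Lemma A.2,
$$
\Pr[X\in\mathcal E\setminus S]\le202\,C_1\rho\sqrt N/L=1/4 .
$$
Hence $\alpha\triangleq\Pr[X\in\mathcal E\cap S\mid Y_{\le t}]$ satisfies $\mathbb E\alpha\ge1/2$.

Now fix the value of $Y_{\le t}$, and let $Y'$ denote the $k$ observations of this round. Under the joint law of $(X,Y')$, the event $\{X\in\mathcal E\cap U\}$ has probability $\alpha$. Under the product of the two marginals, its probability $\alpha'$ satisfies
$$
\alpha'\le2ve^{2W}\cdot1.01^{-k}P(S)\le2e^{2W}1.01^{-k}=e^{-\gamma}.
$$
By the data processing inequality, the relative entropy between these two laws is at least
$$
\alpha\log\frac\alpha{\alpha'}+(1-\alpha)\log\frac{1-\alpha}{1-\alpha'}\ \ge\ \alpha\gamma-\log2 .
$$
Averaging over $Y_{\le t}$ gives $I(X;Y'\mid Y_{\le t})\ge\gamma/2-\log2>J$. By the chain rule over the $J$ rounds, $I(X;Y_{\le N})>J^2\ge T$. This contradicts $I(X;Y_{\le N})\le H(X)\le T$.

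In the general case, move the mass of each of the at most $e^T$ sets to one representative point of that set. The resulting measure has a $(3\rho,s')$-core with $s'=O(\rho\sqrt T)$. Let $D$ be the union of the corresponding sets. Every point of $\Omega\cap D^\rho$ has its representative within $3\rho$ of that core, so $P(D^\rho)\le1.03P(D)$. If $A,B$ were an $(s'+2\rho)$-split of $D$, then their representatives would be an $s'$-split of that core. So $D$ is a $(\rho,s'+2\rho)$-core. ∎

### A.3 Proof of Theorem 3.1

We first turn cores into a partition of a finite set.

**Lemma A.5.** *In the setting of Lemma 3.5, let $0<a\le\rho/4$ and $\lambda=C_2\rho\sqrt T$. There is a partition of $\Omega$ such that:*

*(i) the points within distance $a$ of a different part have total mass at most $(6a/\rho)P(\Omega)$;*

*(ii) for every part $\mathcal C$ and every $V\subseteq\mathcal C$ with $P(V)\le P(\mathcal C)/2$, we have $P(V^\lambda\cap\mathcal C)\ge\frac32P(V)$.*

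*Proof.* For $\mathcal C\subseteq\Omega$, let $\partial\mathcal C$ be the set of $x\in\Omega$ such that $\mathcal B_a(x)$ meets both $\mathcal C$ and $\Omega\setminus\mathcal C$. It suffices to find one nonempty set $\mathcal C$ that satisfies (ii) and has $P(\partial\mathcal C)\le(6a/\rho)P(\mathcal C)$. Indeed, we can then remove it and repeat with $P$ conditioned on $\Omega\setminus\mathcal C$. If two points within distance $a$ end up in different parts, then both lie in the boundary of whichever part is removed first. This gives (i).

Let $D$ be a $(\rho,s)$-core from Lemma 3.5, where $s=C\rho\sqrt T\ge\rho$, and set $\lambda=2s$. The boundary of $\Omega\cap D^t$ is contained in
$$
\{x:t-a<\operatorname{dist}(x,D)\le t+a\}.
$$
For $t$ uniform in $[a,\rho-a]$, this set has expected mass at most $(4a/\rho)P(D^\rho\setminus D)$. So there is a set $\mathcal C_0\subseteq\Omega$ with
$$
D\subseteq\mathcal C_0\subseteq D^\rho,\qquad P(\partial\mathcal C_0)\le(a/\rho)P(\mathcal C_0).
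$$

Suppose that $\mathcal C_j$ violates (ii), with witness $V_j$. Then $P((V_j^{2s}\setminus V_j)\cap\mathcal C_j)<P(V_j)/2$. Averaging over $t\in[s+a,2s-a]$, we find a value of $t$ for which
$$
H_j\triangleq\{x\in\mathcal C_j:t-a<\operatorname{dist}(x,V_j)\le t+a\}
$$
has mass at most $(2a/\rho)P(V_j)$. Set $\mathcal C_{j+1}=\mathcal C_j\setminus V_j^t$. If $x\in\partial\mathcal C_{j+1}\setminus\partial\mathcal C_j$, then $\Omega\cap\mathcal B_a(x)\subseteq\mathcal C_j$, and hence $x\in H_j$. Thus
$$
\partial\mathcal C_{j+1}\subseteq\partial\mathcal C_j\cup H_j,\qquad P(\mathcal C_j\setminus\mathcal C_{j+1})<\tfrac32P(V_j)\le\tfrac34P(\mathcal C_j).
$$

We claim that $P(\mathcal C_j)\ge P(\mathcal C_0)/2$ throughout. At the first $j$ where this fails, we would have $P(\mathcal C_j)\ge P(\mathcal C_0)/8$. The disjoint sets $V_0,\dots,V_{j-1}$ would have total mass at least $P(\mathcal C_0)/3$, and they are at distance more than $s$ from $\mathcal C_j$. Intersecting with $D$ loses mass at most $0.03P(D)$, and $1/8-0.03>1/20$. So $D$ would be $s$-split, a contradiction.

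Since $\Omega$ is finite, the process stops at a set $\mathcal C$ satisfying (ii). As the sets $V_j$ are disjoint subsets of $\mathcal C_0$,
$$
P(\partial\mathcal C)\le(3a/\rho)P(\mathcal C_0)\le(6a/\rho)P(\mathcal C).\qquad∎
$$

*Proof of Theorem 3.1.* Let $a=4r$, $\rho=48r/\mu$ and $T=2\min\{d\log d,\log n\}$. Tile $\mathbb R^d$ by half-open cubes of side $4dr/\mu$. Under a uniformly random shift, a fixed ball of radius $r$ crosses a cube boundary with probability at most $\mu/2$. Fix a shift for which the points $x$ whose ball $\mathcal B_r(x)$ crosses a boundary have mass at most $\mu/2$.

*Construction.* Different cubes receive different labels, and a cube of mass zero receives a single label. Divide each remaining cube into finitely many Borel cells of diameter at most $r$. Move the mass of each cell of positive mass to a representative point in that cell. There are at most $n$ representatives, and the cube can be divided into $d^{2d}$ sets of diameter at most $\rho$. So Lemma A.5 partitions the representatives of the cube.

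For $x$ in a cell of positive mass, let $q(x)$ be the representative of that cell. For any other $x$ in the cube, let $q(x)$ be the nearest representative in the cube, with ties broken in a fixed order. Let $G^\star(x)$ be the part containing $q(x)$.

*Separation.* Suppose that $x$ lies in a cell of positive mass and that $\mathcal B_r(x)$ stays in its cube. For $x'\in\mathcal B_r(x)$ we have $\|x'-q(x)\|\le2r$, and hence $\|x'-q(x')\|\le2r$. So $\|q(x)-q(x')\|\le a$. Lemma A.5(i) now gives $R_r(G^\star)\le\mu/2+6a/\rho=\mu$.

*Expansion.* Fix a class $P_i$, its part $\mathcal C$, and the corresponding probability measure $\bar P_i$ on $\mathcal C$. Let $P_i(V)\le1/2$, and let $\bar V\subseteq\mathcal C$ consist of the representatives whose cells meet $V$. Then
$$
\bar P_i(\bar V)\ge P_i(V),\qquad P_i(V^{t+2r})\ge\bar P_i(\bar V^t)\quad\text{for all }t\ge0.
$$
If $\bar P_i(\bar V)\le1/2$, Lemma A.5(ii) gives $P_i(V^{\lambda+2r})\ge\frac32P_i(V)$.

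Otherwise, let $U_1=\mathcal C\setminus\bar V^\lambda$ and $U_2=\mathcal C\setminus\bar V^{2\lambda}$, both of mass less than $1/2$. The set $U_1^\lambda$ misses $\bar V$, so (ii) gives $\bar P_i(U_1)\le1/3$. Also $U_2^\lambda\cap\mathcal C\subseteq U_1$, so $\bar P_i(U_2)\le2/9$. Hence $P_i(V^{2\lambda+2r})\ge7/9\ge\frac32P_i(V)$.

In both cases the class expands at radius $\lambda+r=O(r\sqrt T/\mu)$. ∎

### A.4 Proof of Lemma 3.2

Call $x$ *stable* if $G$ is constant on $\mathcal B_s(x)$. Fix a class $P_i$. Let $b$ be the $P_i$-mass of the unstable points, and let $V_j$ be the set of stable points with $G(x)=j$. Stable points within distance $2s$ have the same label. So if $V$ is a union of sets $V_j$, then $V^{2s}\setminus V$ contains only unstable points. If also $P_i(V)\le1/2$, then expansion, applied to a Borel subset of $V$ of equal mass, gives $(c-1)P_i(V)\le b$.

Let $\pi(i)$ be the index of the heaviest $V_j$. If the other sets have total mass at most $1/2$, then the error on this class is at most $b+b/(c-1)\le2b/(c-1)$. Otherwise, since each of them has mass at most $1/2$, some union of them has mass in $[1/4,1/2]$. Then $4b/(c-1)\ge1$, which bounds the error trivially. Averaging over the classes completes the proof. This argument works for any norm. ∎

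## B Proofs for the lower bounds

### B.1 The hard distribution

By rescaling, it suffices to prove Theorem 4.1 for one value of $r$. Let $d$ be large, and set
$$
M=\Big\lfloor\frac{d\log d}{100}\Big\rfloor,\quad K=\lceil M^{3/4}\rceil,\quad Q=1280,\quad p=\frac K{QM},\quad\delta=\frac{80\mu}M .
$$
Then $d\le M$, $K\log M=o(d)$ and $\delta<p$. We first construct the projection.

**Lemma B.1.** *There is a matrix $\Phi\in\mathbb R^{d\times M}$ such that:*

*(i) $\frac12\|v\|\le\|\Phi v\|\le2\|v\|$ whenever $v$ has at most $3K$ nonzero coordinates;*

*(ii) $\|\Phi v\|>M^{1/8}$ whenever $v\in[-Q,Q]^M$ has more than $3K$ nonzero coordinates and at most $2K$ non-integer coordinates.*

*Proof.* Take i.i.d. $\mathcal N(0,1/d)$ entries. By the restricted isometry theorem (Baraniuk et al., 2008, Theorem 5.2), the bounds in (i) hold for all $m$-sparse vectors with probability $1-2e^{-\Omega(d)}$, provided that $m\log(M/m)$ is at most a small constant times $d$. This applies with $m=3K$.

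For (ii), let $I$ be the set of non-integer coordinates of $v$, and let $u$ be $v$ with these coordinates set to zero. Then $u$ is an integer vector with $\|u\|\ge\sqrt K\ge M^{3/8}$. There are at most $(4Q+2)^M\le e^{9M}$ pairs $(I,u)$.

Fix one pair. The norm $\|\Phi v\|$ is at least the distance from $\Phi u$ to the span of the columns indexed by $I$. These columns are independent of $\Phi u$. So this distance is distributed as $\|u\|\|g\|/\sqrt d$, where $g$ is a standard Gaussian vector of dimension $d'=d-|I|\ge d/2$. The unit ball of $\mathbb R^{d'}$ has volume at most $(2\pi e/d')^{d'/2}$. Bounding the Gaussian density by its maximum, we obtain
$$
\Pr\big[\|g\|\le M^{-1/4}\sqrt d\,\big]\le(3M^{-1/4})^{d/2}\le e^{-(d\log d)/10}\le e^{-10M}.
$$
A union bound finishes the proof. ∎

Call the intervals $(j,j+p)$, for $j=0,\dots,Q-1$, *ramps*. Let $h=1/\lceil p/\delta\rceil$. For $t\in[0,Q]$, define $\psi(t)$ by rounding
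$$
\lfloor t\rfloor+\min\{1,(t-\lfloor t\rfloor)/p\}
$$
down to a multiple of $h$. Then $|\psi(t)-t|\le1$, and $\psi$ is integer-valued off the ramps. If $|t-t'|\le\delta$, then $|\psi(t)-\psi(t')|\le2\delta/p$. In that case $\psi(t)=\psi(t')$ unless $t$ or $t'$ is on a ramp, because $\delta<p$. We apply $\psi$ to vectors coordinatewise.

Let $\mathcal Z$ be the set of $z\in[0,Q]^M$ with at most $K$ coordinates on ramps. A uniform point of the box has $pM=K/Q$ such coordinates on average, so $\operatorname{vol}(\mathcal Z)\ge Q^M/2$. We define
$$
P\triangleq\text{the law of }\Phi\psi(z)\text{ for }z\text{ uniform on }\mathcal Z,\qquad r\triangleq\frac{4\sqrt{2K}\,\delta}p=\frac{320\sqrt2\,Q\mu}{\sqrt K}.
$$

The set $\Sigma=\psi(\mathcal Z)$ has at most $2^M(Q+1)^Mh^{-K}$ points, and $1/h\le K/\mu$. So $\log|\Sigma|=O(M)$ when $\mu\ge\exp(-d^{1/4})$, as the theorem claims. By Lemma B.1, $\Phi$ is injective on $\Sigma$.

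If $z,z'\in\mathcal Z$ and $\|z-z'\|_\infty\le\delta$, then $\psi(z)-\psi(z')$ has at most $2K$ nonzero coordinates, each of size at most $2\delta/p$. Lemma B.1(i) then gives
$$
\|\Phi\psi(z)-\Phi\psi(z')\|\le r. \tag{B.1}
$$

### B.2 Proof of Theorem 4.1

Fix $G^\star$ with $R_r(G^\star)\le\mu$, and let $\mathcal Z_i=\{z\in\mathcal Z:G^\star(\Phi\psi(z))=i\}$. We first show that these sets are large.

**Claim B.2.** *The sets $\mathcal Z_i$ of volume greater than $20^M$ cover at least half of $\mathcal Z$.*

*Proof.* For a set $V$, let $V^-=\{z:z+[-\delta,\delta]^M\subseteq V\}$. If $z\in\mathcal Z\setminus\mathcal Z^-$, then one of two events occurs.

- Some coordinate is within $\delta$ of $0$ or $Q$. For a uniform point of the box, this has probability at most $2\delta M/Q$.
- Some coordinate is off the ramps but within $\delta$ of one, and at least $K$ other coordinates are within $\delta$ of a ramp. By a union bound, independence and Markov's inequality, this has probability at most $M\cdot2\delta\cdot3pM/K=6\delta M/Q$.

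So for $z$ uniform on $\mathcal Z$, we have $\Pr[z\notin\mathcal Z^-]\le16\delta M/Q=\mu$. If $z\in\mathcal Z^-$ and $G^\star$ is constant on $\mathcal B_r(\Phi\psi(z))$, then (B.1) shows that $z\in\mathcal Z_i^-$ for some $i$. Therefore
$$
\Pr\Big[z\notin\bigcup_i\mathcal Z_i^-\Big]\le2\mu. \tag{B.2}
$$

If $\mathcal Z_i^-$ is nonempty, the Brunn–Minkowski inequality gives $\operatorname{vol}(\mathcal Z_i^-)^{1/M}+2\delta\le\operatorname{vol}(\mathcal Z_i)^{1/M}$. For a class of volume at most $20^M$, it follows that
$$
\frac{\operatorname{vol}(\mathcal Z_i^-)}{\operatorname{vol}(\mathcal Z_i)}\le\Big(1-\frac\delta{10}\Big)^M\le e^{-8\mu}\le1-4\mu .
$$
By (B.2), such classes have total probability at most $1/2$. ∎

*Proof of Theorem 4.1.* Draw $z$ uniformly from $\mathcal Z$, and then draw $z'$ uniformly from the set $\mathcal Z_i$ containing $z$. Let $y=\psi(z)$ and $y'=\psi(z')$. If $\|y-y'\|\le\sqrt M$, then $z'$ lies in the ball of radius $3\sqrt M$ around $z$, whose volume is at most $(3\sqrt{2\pi e})^M\le13^M$. By Claim B.2,
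$$
\Pr\big[\|y-y'\|>\sqrt M\,\big]\ge1/4. \tag{B.3}
$$

We now construct $G$ at random. Draw $\theta\in\{\pm1\}^M$ and $\xi\in[0,1]$ uniformly and independently. For $y\in\Sigma$, set
$$
G(\Phi y)=\Big\lfloor\frac{\langle\theta,y\rangle}{\sqrt M}+\xi\Big\rfloor\bmod2 .
$$
Give every other point of $\mathbb R^d$ the label of its nearest point in $\Phi\Sigma$, with ties broken in a fixed order.

*Lower bound on the error.* Fix $y,y'\in\Sigma$ such that $v=y-y'$ has norm greater than $\sqrt M$, and put $u=\langle\theta,v\rangle/\sqrt M$. Given $\theta$, the two labels differ with probability $\operatorname{dist}(u,2\mathbb Z)\ge(1-\cos\pi u)/\pi$. Since $|v_j|\le Q\le\sqrt M/2$,
$$
\mathbb E\cos(\pi u)=\prod_j\cos\frac{\pi v_j}{\sqrt M}\le\exp\Big(-\frac{\pi^2\|v\|^2}{2M}\Big)\le e^{-\pi^2/2}.
$$
So the labels differ with probability at least $0.3$.

If $G=1$ on a fraction $b$ of a class, then the best constant prediction has error $\min\{b,1-b\}\ge b(1-b)$. The latter is half the probability that two independent points of the class disagree. With (B.3), this gives
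$$
\mathbb E\,\mathrm{Err}(G\mid G^\star)\ge\tfrac12\cdot\tfrac14\cdot0.3>\tfrac1{30}.
$$

*Upper bound on the consistency loss.* Let $s=\epsilon\sqrt{M/K}/420$. Then $s/r$ is a universal constant times $\epsilon\sqrt M/\mu$.

Take $y\in\Sigma$ and $x'\in\mathcal B_s(\Phi y)$, and let $\Phi y'$ be the point whose label $x'$ receives. Then $\|\Phi(y-y')\|\le2s\le M^{1/8}$. By Lemma B.1(ii), $y-y'$ has at most $3K$ nonzero coordinates. By Lemma B.1(i), its norm is at most $4s$. Hence
$$
\frac{|\langle\theta,y-y'\rangle|}{\sqrt M}\le4s\sqrt{\frac{3K}M}\le\frac\epsilon{60}.
$$
So $G$ is constant on $\mathcal B_s(\Phi y)$ unless $\langle\theta,y\rangle/\sqrt M+\xi$ is within $\epsilon/60$ of an integer. It follows that $\mathbb ER_s(G)\le\epsilon/30$, and so $\Pr[R_s(G)>\epsilon]\le1/30$.

*Conclusion.* Since $G$ is binary, $\mathrm{Err}(G\mid G^\star)\le1/2$. Therefore
$$
\mathbb E\big[\mathrm{Err}(G\mid G^\star)\,\mathbf 1(R_s(G)\le\epsilon)\big]\ge\tfrac1{30}-\tfrac1{60}=\tfrac1{60},
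$$
and some choice of $(\theta,\xi)$ proves (a).

For (b), apply (a) with $\epsilon/250$ in place of $\epsilon$. If every class satisfied $(1/2,1+\epsilon)$-expansion at the resulting radius, Lemma 3.2 would give $\mathrm{Err}(G\mid G^\star)\le4/250<1/60$, a contradiction. Statement (a) remains true when the radius decreases, so a single constant $c_0$ works for both parts. ∎

### B.3 Proof of Proposition 4.2

For the upper bound, use the cubes of a suitably shifted grid of side $2dr/\mu$ as classes. The consistency loss is at most $\mu$. Each class has $\ell_\infty$ diameter at most $2dr/\mu$, so it expands at radius $dr/\mu$.

For the lower bound, let $P$ be uniform on $[0,Q]^d$, and let $r=\delta=80\mu/d$. The proofs of Claim B.2 and (B.3) apply with $M=d$, with $\mathcal Z$ equal to the whole box, and with $\psi$ and $\Phi$ equal to the identity. So if $R_r(G^\star)\le\mu$, then with probability at least $1/4$, two points $z,z'$ of the same class satisfy $\|z-z'\|_1\ge\|z-z'\|^2/Q\ge d/Q$.

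Let $G(z)=\mathbf 1(z_j\ge u)$, for a uniformly random coordinate $j$ and threshold $u\in[0,Q]$. This classifier separates such a pair with probability at least $1/Q^2$. Hence some choice has $\mathrm{Err}(G\mid G^\star)\ge1/(8Q^2)$, while every choice has $R_s(G)\le2s/Q$. By Lemma 3.2, $(1/2,3/2)$-expansion at radius $s$ forces $1/(8Q^2)\le16s/Q$. Thus $s\ge1/(128Q)=\Omega(rd/\mu)$. ∎
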